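# Saddle Points Attract the Model Function Based Conditional Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Conditional Gradient Method with Armijo line search, and its extension to non-smooth model functions, are known to find stationary points. For proximal methods, random initialization improves such a guarantee to convergence to local minimizers on generic problems. We prove that this fails for the Conditional Gradient Method. On *every* polytope of dimension at least six, there is an open set of objectives, containing quadratics, for which the method converges to a non-degenerate saddle point from all initial points outside a set of arbitrarily small prescribed volume. Exact or randomized line search does not help. With open-loop step sizes such as $2/(k+2)$, dimension four suffices and the saddle attracts every initial point. The phenomenon extends to additive composite models, Gauss–Newton models and nuclear norm constraints. Finally, we give a deterministic restart scheme, based on linearly tilted model functions, that converges to a local minimizer of generic semi-algebraic problems from every initial point.

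## 1 Introduction

The Conditional Gradient Method, or Frank–Wolfe method [9], is widely used in machine learning when linear minimization over the constraint set $C$ is cheaper than projection. Malitsky and Ochs [14] extended it to non-smooth non-convex objectives $f$. They replace the linearization of $f$ at $x$ by a convex *model function* $f_x$ with

$$|f(y)-f_x(y)|\le\omega(\|y-x\|),\qquad \omega(t)=o(t),$$

and iterate

$$y_k\in\operatorname*{argmin}_{y\in C}f_{x_k}(y),\qquad x_{k+1}=x_k+\gamma_k(y_k-x_k).$$

They prove that, with an Armijo line search, all limit points are stationary.

In applications such as matrix factorization, many stationary points are saddles, and one wants to know that the algorithm does not end at one. For the competing proximal subproblem

$$\min_{y\in C}\ f_{x_k}(y)+\frac1{2\tau}\|y-x_k\|^2,$$

there is a satisfactory theory. Randomly initialized proximal point and proximal gradient methods, suitably relaxed, converge only to local minimizers on generic semi-algebraic weakly convex problems [5]. Does removing the proximal term affect the quality of the limit point?

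We show that it does. A non-degenerate saddle can attract almost the whole constraint set. The effect survives perturbations of the objective, and it occurs on any prescribed polytope of dimension at least six, including the box, the simplex and the $\ell_1$-ball. We also show that linear tilts of the model restore the guarantee without a proximal term.

## 2 Contributions and Related Work

Saddle avoidance is usually derived from the center-stable manifold theorem. See [12] for smooth first order methods, [16] for variable step sizes and [5] for proximal methods. Perturbed subgradient methods are treated in [6]. These arguments do not apply to the discontinuous linear minimization oracle. For best-response dynamics in regular potential games, a continuous-time version of the Conditional Gradient Method, Swenson, Murray and Kar [18] proved that almost all trajectories avoid saddles nonetheless.

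Several negative examples are known. Projected gradient descent can reach a saddle with positive probability when strict complementarity fails [17]. Fictitious play can converge to the mixed equilibrium of a symmetric $2\times2$ game [10]. Li [13] constructs non-minimizing attractors of stochastic subgradient methods that persist under tilts, for functions that are not subdifferentially regular. Bolte, Combettes and Pauwels [2] show that Frank–Wolfe iterates need not converge on convex problems, where the values are still asymptotically optimal.

Our main result is that *non-degenerate saddles attract the Conditional Gradient Method with line search on every polytope of dimension at least six, for an open set of objectives and from almost the full volume of initial points*. For open-loop step sizes we obtain *attraction from every initial point*, although the continuous-time method avoids the same saddle of the quadratic objective. The first step of the proof rescales the iteration to a sequence of translations, as is familiar from herding [1]. To our knowledge, the mechanism that keeps this sequence bounded despite negative curvature is new.

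Known escape procedures solve non-convex quadratic subproblems [15, 17] or perturb inexact proximal steps [4]. We give a *deterministic scheme that only minimizes tilted model functions*. Its analysis uses the genericity theorem of Drusvyatskiy, Ioffe and Lewis [7] and their idea of passing from small model improvement to a nearby almost stationary point [8]. The guarantee is asymptotic. For the complexity of constrained saddle avoidance, see [11].

## 3 Sequential Model Minimization and Saddle Points

We consider the problem $\min_{x\in C}f(x)$ in the setting of [14].

**Assumption 1 (model functions).** The set $C\subset\mathbb R^N$ is compact and convex, and $f$ is proper and lower semi-continuous (lsc) with $\operatorname{dom}f\subset C$. For each $x\in\operatorname{dom}f$, the model $f_x$ is convex and lsc, has the same domain as $f$, and satisfies $|f(y)-f_x(y)|\le\omega(\|y-x\|)$ on that domain. Here $\omega$ is continuous and $\omega(t)=o(t)$.

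A point $x$ is *stationary* if $0\in\partial f(x)$, where $\partial$ is the Fréchet subdifferential. For $f\in\mathscr C^2(C)$ we use the linear model $f_x(y)=f(x)+\langle\nabla f(x),y-x\rangle$ on $C$.

> **Algorithm 1 (Model Based Conditional Gradient Method).**
>
> - **Initialization:** $x_0\in\operatorname{dom}f$.
> - **Update** ($k\ge0$): Let $y_k$ be an extreme point of $\operatorname{argmin}_Cf_{x_k}$, and let $\Delta_k=f(x_k)-f_{x_k}(y_k)$. Choose $\gamma_k\in[0,1]$ and set $x_{k+1}=x_k+\gamma_k(y_k-x_k)$.
> - When a line search is used, stop if $\Delta_k=0$.

For linear models on a polytope, $y_k$ is a vertex. Ties may be broken arbitrarily.

Fix $\rho,\delta\in(0,1)$ and $\tilde\gamma\in(0,1]$. The *Armijo step* $\gamma_k^A$ is the largest of the numbers $\gamma=\tilde\gamma\delta^j$, $j\ge0$, such that

$$f(x_k+\gamma(y_k-x_k))\le f(x_k)-\rho\gamma\Delta_k.\tag{ALS}$$

We allow any rule that achieves a fixed fraction of the decrease that this step guarantees.

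**Definition 2 (efficient line search).** Fix $\lambda\in(0,\rho]$. A line search is *efficient* if $f(x_{k+1})\le f(x_k)-\lambda\gamma_k^A\Delta_k$ for all $k$.

The Armijo rule of [14] and exact line search are efficient. Subject to this inequality, the steps may be random and may depend on the entire history.

**Definition 3 (non-degenerate saddle).** Let $C$ be a polytope and $f\in\mathscr C^2(C)$. A point $\bar x$ is a *non-degenerate saddle* if it lies in the relative interior of the face $G=\operatorname{argmin}_C\langle\nabla f(\bar x),\cdot\rangle$, and the restriction of $\nabla^2f(\bar x)$ to the directions of $G$ is non-singular and has a negative eigenvalue.

Such a point is stationary, satisfies strict complementarity, and is not a local minimizer. It is an active strict saddle in the sense of [5].

### 3.1 Analysis of the Algorithm

#### 3.1.1 Boundedness of the Rescaled Iteration

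Dividing $x_k-\bar x$ by $\prod_{j<k}(1-\gamma_j)$ turns the update into a translation. The key fact is that the resulting sequence can remain of the order of its step size, even for an indefinite Hessian and with adversarial steps and errors.

**Proposition 4.** *Let $P\subset\mathbb R^n$ be a polytope of dimension $n\ge4$, and let $\Theta\ge1$. There exist $z^*\in\operatorname{int}P$ and $\eta_0\in(0,1)$ such that, for every $R\ge1$, there are a non-singular symmetric matrix $H$ with a negative eigenvalue and constants $\eta>0$, $M\ge R$ with the following property. Consider a finite or infinite sequence*

$$\zeta_{k+1}=\zeta_k+\tau_k(y_k-z^*+e_k)$$

*and numbers $\sigma_k>0$ such that*

1. *$y_k$ is a vertex of $P$ minimizing $\langle g_k,\cdot\rangle$, where $\|g_k-H\zeta_k\|\le\eta(\sigma_k+\|\zeta_k\|)$;*
2. *$\sigma_k\le\tau_k\le\Theta\sigma_k$ and $\sigma_k\le\sigma_{k+1}\le(1+\eta_0)\sigma_k$;*
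3. *$\|e_k\|\le\eta_0$ and $\|\zeta_0\|\le R\sigma_0$.*

*Then $\|\zeta_k\|\le M\sigma_k$ for all $k$.*

Section A.1 contains the proof. The idea is to place $z^*$ just above a facet. Strong positive curvature across the facet produces a sawtooth: one step away from the facet, followed by many steps towards its vertices. The remaining coordinates determine when the oracle switches between these vertices. Because different vertices bring the iterate back at different speeds, the net drift per tooth depends on the gradient through a *non-symmetric* matrix $\Lambda$. This allows an indefinite Hessian block $K$ for which $K\Lambda$ has only positive eigenvalues.

#### 3.1.2 Line Search

**Theorem 5 (attraction by a saddle).** *Let $C\subset\mathbb R^N$ be any polytope of dimension $N\ge6$, let $F$ be any facet, and let $\beta>0$. Fix $\rho,\delta,\tilde\gamma,\lambda$. There is a quadratic function with a neighborhood $\mathcal U$ in $\mathscr C^2(C)$ such that every $f\in\mathcal U$ has a non-degenerate saddle $\bar x\in\operatorname{ri}F$ with the following property. For every $x_0\in C$ with $\operatorname{dist}(x_0,\operatorname{aff}F)\ge\beta$, Algorithm 1 with any efficient line search does not terminate, and*

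$$\|x_k-\bar x\|=O(1/k).$$

Section A.2 contains the proof. It uses the classical zigzag of the method [3] to force all relevant steps into the range allowed by Proposition 4.

**Remark 6.** The excluded initial points have volume $O(\beta)$. They cannot be reduced to a null set, since no descent method converges to $\bar x$ from the set $\{f<f(\bar x)\}$, which has positive volume. Moreover, $\mathcal U$ contains all small linear perturbations of a quadratic. Hence the generic avoidance theorem of [5] has no analogue for Algorithm 1.

#### 3.1.3 Open-Loop Step Sizes

Without the descent property, no initial point needs to be excluded.

**Theorem 7 (global attraction).** *Let $C\subset\mathbb R^N$ be any polytope of dimension $N\ge4$. There is a quadratic function with a neighborhood $\mathcal U$ in $\mathscr C^2(C)$ such that every $f\in\mathcal U$ has a non-degenerate saddle $\bar x\in\operatorname{int}C$ with the following property. For every $x_0\in C$ and all step sizes with*

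$$\gamma_0=1,\qquad\gamma_k\downarrow0,\qquad 1/\gamma_{k+1}\le1/\gamma_k+1,$$

*Algorithm 1 satisfies $\|x_k-\bar x\|=O(\gamma_k)$.*

Section A.3 contains the proof. The same objectives serve for $\gamma_k=2/(k+2)$ and for all rules $\gamma_k=(k+1)^{-s}$ with $0<s\le1$.

Although the steps vanish, the continuous-time method behaves in the opposite way.

**Proposition 8.** *Let $f$ be quadratic with a non-degenerate saddle $\bar x\in\operatorname{int}C$. The initial points from which some solution of $\dot x\in\operatorname{argmin}_C\langle\nabla f(x),\cdot\rangle-x$ converges to $\bar x$ form a null set.*

Section A.4 contains the proof.

### 3.2 Convergence to Local Minimizers by Tilting

We return to general model functions. Write $f^c=f+\langle c,\cdot\rangle$, with models $f_x+\langle c,\cdot\rangle$. Let $\mathrm{Run}(x,c,\varepsilon)$ be the first iterate with $\Delta_k\le\varepsilon$ when Algorithm 1 with Armijo steps is applied to $f^c$ from $x$.

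A local minimizer moves against a small tilt, whereas a saddle moves along some tilts. The next algorithm looks for such a tilt.

> **Algorithm 2 (Tilted Restarts).**
>
> - **Initialization:** $x^0\in\operatorname{dom}f$ and positive numbers $s_j\to0$.
> - **Update** ($j\ge0$, with $s=s_j$):
>   - Compute $w=\mathrm{Run}(x^j,0,s^3)$.
>   - For each coordinate vector $\mathbf e_i$, compute $w_i=\mathrm{Run}(w,s\mathbf e_i,s^3)$. Let $B$ have the columns $(w_i-w)/s$.
>   - Let $u$ be a unit eigenvector for the largest eigenvalue of $B+B^\top$, and compute $w_0=\mathrm{Run}(w,su,s^3)$.
>   - Let $x^{j+1}$ minimize $f$ among $w,w_0,\dots,w_N$.

**Assumption 9 (regular stationary points).** There are finitely many $\mathscr C^1$ maps $X_i$ such that, for all small $c$, the stationary points of $f^c$ are exactly the points $X_i(c)$. The values $f(X_i(0))$ are distinct.

**Theorem 10 (convergence to a local minimizer).** *Let Assumption 1 hold with $\omega(t)=\frac L2t^2$, $L>0$. Under Assumption 9, for every $x^0\in\operatorname{dom}f$, the sequence $(x^j)$ converges to a strict local minimizer of $f$. If $f$ is semi-algebraic, then $f^c$ satisfies Assumption 9 for almost every $c\in\mathbb R^N$.*

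Section A.5 contains the proof.

## 4 Examples of Model Functions

Keeping the non-smooth part of the objective inside the model does not remove the attraction.

**Example 11 (additive composite problems).** Let $C$ be a polytope of dimension $N\ge6$ and let $g$ be any convex piecewise affine function, such as $\|\cdot\|_1$. Consider $g+h$ with the model $g(y)+h(x)+\langle\nabla h(x),y-x\rangle$. Choose an affine piece $g_0$ whose cell $C_0=\{x\in C:g(x)=g_0(x)\}$ has dimension $N$. By Hoffman's error bound, $g-g_0\ge b\operatorname{dist}(\cdot,C_0)$ on $C$ for some $b>0$.

Take a smooth $f$ whose restriction to $C_0$ is as in Theorem 5. Set $h=sf-g_0$, where $s>0$ and $s\|\nabla f\|<b$ on $C_0$. For $x\in C_0$, the model has the same minimizers over $C$ as $\langle\nabla f(x),\cdot\rangle$ has over $C_0$. Also $g+h=sf$ on $C_0$. Thus, for an open set of functions $h$, a saddle attracts all of $C_0$ except a thin layer. If the chosen facet is a kink of $g$ that meets $\operatorname{int}C$, no constraint is active at the saddle.

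**Example 12 (Gauss–Newton).** In Example 11 take $C=[-1,1]^N$, $g(x)=|x_1|$ and $g_0(x)=x_1$. Define $G(x)=(x_1,\,2-x_1+sf(x))$. For small $s$, the second component and all its linearizations are positive on $C$. The Gauss–Newton model $\|G(x)+DG(x)(y-x)\|_1$ for the robust regression problem $\min_C\|G\|_1$ then equals the model of Example 11 up to a constant. It generates the same iterates.

## 5 Application to Low Rank Constraints

Theorem 5 also applies to non-polyhedral sets that project linearly onto a polytope.

**Corollary 13.** *Let $C$ be the nuclear norm ball, the spectral norm ball or the spectrahedron of square matrices of order at least $7$, and let $\beta>0$. There is a quadratic objective for which Algorithm 1 with Armijo steps, initialized uniformly in $C$, has the following behavior with probability at least $1-\beta$: no limit point is a local minimizer.*

*Proof.* The image $\operatorname{diag}(C)$ is a cross-polytope, a cube or a simplex of dimension at least six. Let $f$ be the quadratic from Theorem 5 for this polytope and a sufficiently thin layer. Take the objective $f^c\circ\operatorname{diag}$ with small $c$. The diagonals of the iterates follow Algorithm 1 on the polytope, as long as there is no tie between vertices.

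For each of the countably many finite sequences of vertices and Armijo steps, a tie confines $(x_0,c)$ to a hyperplane. By Fubini's theorem, we can fix a small $c$ for which ties have probability zero. Then, with the stated probability, every limit point $\bar X$ satisfies $\operatorname{diag}\bar X=\bar x$. Choose $Y\in C$ such that $\operatorname{diag}Y\in F$ and $\operatorname{diag}Y-\bar x$ is a direction of negative curvature. The objective decreases strictly along the segment from $\bar X$ to $Y$. ∎

## 6 Conclusion

For the Conditional Gradient Method, convergence to stationary points cannot be improved to convergence to local minimizers by random initialization, by generic perturbation of the data, or by any efficient line search. This holds on every polytope of dimension at least six and separates the method from proximal minimization. Tilting the model functions restores the guarantee on generic semi-algebraic problems.

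The objectives constructed here are ill-conditioned, and we make no claim about how often they occur in applications. We do not know the smallest possible dimensions, and our results do not cover away-step variants.

## A Proofs

### A.1 Proof of Proposition 4

We need two lemmas on a polytope $\Phi\subset\mathbb R^m$ of dimension $m$. Call $(a,c)\in\mathbb R^m\times\mathbb R^m$ *generic* if $\langle a,\cdot\rangle$ takes distinct values on the vertices $v$, and no three of the points $(\langle a,v\rangle,\langle c,v\rangle)$ are collinear. Generic pairs form an open dense set.

For a generic pair, as $t$ runs through $\mathbb R$, the minimizer of $\langle c+ta,\cdot\rangle$ over $\Phi$ follows a *path* of vertices $v_1,\dots,v_J$. The values $a_i=\langle a,v_i\rangle$ decrease strictly from $\max_\Phi\langle a,\cdot\rangle$ to $\min_\Phi\langle a,\cdot\rangle$. The switches occur at $t_1(c)<\dots<t_{J-1}(c)$, where

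$$t_i(c)=-\langle c,u_i\rangle,\qquad u_i=\frac{v_i-v_{i+1}}{a_i-a_{i+1}}.$$

**Lemma 14.** *Some generic pair has a path that affinely spans $\mathbb R^m$.*

*Proof.* It suffices to find any pair for which $m+1$ affinely independent vertices are unique minimizers for suitable values of $t$, since this property is open. We use induction on $m$, the case $m=0$ being trivial.

Let $(a',c')$ be such a pair for a facet $\Phi\cap\{r=0\}$, where $r$ is affine and non-negative on $\Phi$. After subtracting a multiple of $a'$ from $c'$, the corresponding $m$ values of $t$ are positive. Put $a=a'+s\nabla r$ with $s$ large. At these values of $t$, the same vertices uniquely minimize $\langle c'+ta,\cdot\rangle$ over $\Phi$. At $t=-1$, all minimizers lie outside the facet, and a small perturbation of $c'$ makes the minimizer unique. ∎

Fix such a pair, and translate $\Phi$ so that $v_J=0$. Let $\mathcal C$ be the set of all $c$ for which $(a,c)$ is generic with this path. It is open and invariant under positive scaling and under adding multiples of $a$. For $\ell>a_1$, put $\alpha_i=\ell-a_i$ and

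$$\Lambda_\ell=\sum_{i=1}^{J-1}\Big(\frac{v_i}{\alpha_i}-\frac{v_{i+1}}{\alpha_{i+1}}\Big)u_i^\top.$$

With $t_0(c):=0$, summation by parts gives

$$-\Lambda_\ell c=\sum_{i=1}^{J-1}\big(t_i(c)-t_{i-1}(c)\big)\frac{v_i}{\alpha_i}.\tag{1}$$

**Lemma 15.** *Let $m\ge3$. There exist $\ell>a_1$, a vector $c^\circ\in\mathcal C$ with $t_1(c^\circ)>0$, and a non-singular symmetric matrix $K$ with a negative eigenvalue, such that $K\Lambda_\ell$ has the eigenvalues $1,\dots,m$ and $K\Lambda_\ell c^\circ=c^\circ$.*

*Proof.* Write $\Lambda_\ell=v_1u_1^\top/\alpha_1+\Lambda'_\ell$. The second term is smooth at $\ell=a_1$. Let $\Lambda'$ be its value there.

Take $b'\ne0$ orthogonal to $v_1$ and $v_2$, hence to $u_1$. With $\ell=a_1$, put $S_i=\langle b',v_i\rangle/\alpha_i$ for $i\ge2$. Then $S_2=S_J=0$, and not all $S_i$ vanish because the path spans. Therefore

$$b'^\top\Lambda'b'=\sum_{i=2}^{J-1}(S_i-S_{i+1})\frac{\alpha_iS_i-\alpha_{i+1}S_{i+1}}{\alpha_{i+1}-\alpha_i}=\sum_{i=2}^{J-1}\frac{\alpha_i+\alpha_{i+1}}{2(\alpha_{i+1}-\alpha_i)}(S_i-S_{i+1})^2-\frac{S_2^2-S_J^2}2>0.$$

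Choose $c\in\mathcal C$ with $t_1(c)=0$. After adding a small multiple of $b'$, we may assume $b'^\top\Lambda'c\ne0$. The vertices $v_1,v_2,0$ are not collinear, so $\Lambda'c$, $v_1$ and $u_1$ are linearly independent. Choose $b$ with

$$b^\top\Lambda'c=0,\qquad\langle b,v_1\rangle=1,\qquad\langle b,u_1\rangle=-1.$$

For $2\le i<J$, comparing $v_i$ with $v_J=0$ at $t=t_i(c)>0$ gives $\langle c,v_i\rangle\le-t_i(c)a_i<0$. By (1), $c^\top\Lambda'c>0$. As $\ell\downarrow a_1$,

$$\begin{pmatrix}c^\top\Lambda_\ell c&c^\top\Lambda_\ell b\\ b^\top\Lambda_\ell c&b^\top\Lambda_\ell b\end{pmatrix}=\begin{pmatrix}c^\top\Lambda'c+O(\alpha_1)&O(1/\alpha_1)\\O(\alpha_1)&-1/\alpha_1+O(1)\end{pmatrix},$$

so the determinant of this matrix tends to $-\infty$.

Complete $b_1=c$, $b_2=b$ to a basis. The leading principal minors of $(b_i^\top\Lambda_\ell b_j)$ are rational functions of $\ell$. None vanishes identically, because $\ell\Lambda_\ell\to\sum_i(a_i-a_{i+1})u_iu_i^\top\succ0$ as $\ell\to\infty$. Fix $\ell$ near $a_1$ such that all minors are non-zero, the first is positive and the second is negative. This persists when $b_1$ is replaced by $c^\circ=c-ta$ with small $t>0$, for which $t_1(c^\circ)=t$.

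By Gaussian elimination, we can add to each $b_i$ a combination of its predecessors so that $b_i^\top\Lambda_\ell b_j=0$ for $i>j$. The pivots $s_i=b_i^\top\Lambda_\ell b_i$ are non-zero, and $s_2<0$. Set $K=\sum_i(i/s_i)b_ib_i^\top$. This matrix is non-singular and has a negative eigenvalue. Finally, $K\Lambda_\ell b_j\in jb_j+\operatorname{span}(b_1,\dots,b_{j-1})$. ∎

We now prove the proposition in five steps.

**Construction.** Let $m=n-1$. After a rigid motion, $P\subset\{(r,w)\in\mathbb R\times\mathbb R^m:r\ge0\}$ has the facet $\{0\}\times\Phi$, with $\Phi$ as above. Let the heights $r$ of the other vertices lie in $[r_0,r_1]$, where $r_0>0$. Take $\ell,c^\circ,K$ from Lemma 15, and put

$$\Lambda=\Lambda_\ell,\qquad\pi=-\Lambda c^\circ,\qquad\alpha(w)=\ell-\langle a,w\rangle.$$

Note that $\alpha\ge\alpha_1>0$ on $\Phi$. Implicit constants below depend only on these data and on $\Theta$, and $\kappa>0$ is sufficiently small in terms of them. Set

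$$h=\kappa^2,\qquad\eta_0=h^2,\qquad z^*=(h\alpha(\kappa\pi),\kappa\pi).$$

By (1), $\pi$ is a positive combination of the spanning vectors $v_1,\dots,v_{J-1}$. Thus $\kappa_0\pi\in\operatorname{int}\Phi$ for some fixed $\kappa_0>0$. For small $\kappa$, the point $(\kappa_0/\kappa)z^*$ lies slightly above $(0,\kappa_0\pi)$, hence in $\operatorname{int}P$. Since $0\in P$, also $z^*\in\operatorname{int}P$.

Given $R$, put $\varepsilon=h^3/R$ and $\eta=\varepsilon h^2$. For $\zeta=(r,w)$, define

$$p(\zeta)=r+h\langle a,w\rangle,\qquad c(\zeta)=\varepsilon Kw,\qquad\langle H\zeta,\zeta\rangle=p(\zeta)^2+h\varepsilon\langle Kw,w\rangle.$$

The symmetric matrix $H$ is non-singular and has a negative eigenvalue. Write $p_k,c_k,w_k$ for the values at $\zeta_k$. For every vertex $y=(r,w)$,

$$\langle H\zeta_k,y\rangle=p_kr+h\langle c_k+p_ka,w\rangle,\qquad p(y-z^*)=r-h\alpha(w).\tag{2}$$

Let $(\xi_1,\xi')$ be the coordinates of $c$ in an eigenbasis of $K\Lambda$ that starts with $c^\circ$. Let $|c|$ be their Euclidean norm. Fix $\chi>0$ such that every $c\ne0$ with $\|\xi'\|\le\chi\xi_1$ belongs to $\mathcal C$ and has $t_1(c)>0$. Define

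$$\mathcal Z_0=\{c:\|\xi'\|\le\chi\xi_1,\ \xi_1\le4r_1\Theta\kappa/\ell\},\qquad\mathcal Z=\mathcal Z_0+\{c:|c|\le h\}.$$

Both sets are convex and contain $0$.

**Behavior of the oracle.** Call $k$ *good* if $|c_k|\le\sigma_k$ and $|p_k|\le\sigma_k/\varepsilon$. Then $\|\zeta_k\|=O(\sigma_k/\varepsilon)$, so it suffices to show that all indices are good. We may assume that the sequence is infinite, since a finite one can be continued.

Call step $k$ *flat* if $y_k$ lies in the facet, in which case we identify $y_k$ with a vertex of $\Phi$. Otherwise call it *steep*. At a good index, $\|g_k-H\zeta_k\|=O(h^2\sigma_k)$. Comparing a vertex in the facet with one outside it in (2) gives the following.

- **(a)** If step $k$ is steep, then $p_k\le O(h\sigma_k)$, and $p_{k+1}-p_k\in[r_0/2,2r_1]\,\tau_k$.
- **(b)** If step $k$ is flat, then $p_k\ge-O(h\sigma_k)$, and $p_k-p_{k+1}=h\tau_k(\alpha(y_k)+O(h))$. Moreover, $y_k$ minimizes $\langle c_k+p_ka+O(h\sigma_k),\cdot\rangle$ over $\Phi$.

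Call $k$ a *reset* if step $k-1$ is flat and step $k$ is steep. If both indices are good, then $|p_k|=O(h\sigma_k)$.

**The initial phase.** Suppose that all indices before $k$ are good and none is a reset. The steps before $k$ then form a run of steep steps followed by a run of flat steps, either of which may be empty. We have $|p_0|=O(R\sigma_0)$. By (a), the $\tau_j$ in the first run sum to $O(R\sigma_k)$. By (b), those in the second run sum to $O(R\sigma_k/h)$.

Hence $\|\zeta_k\|=O(R\sigma_k/h)$ and $|c_k|=O(h^2\sigma_k)$. So $k$ is good and $c_k\in\sigma_k\mathcal Z$. If there is no reset, we are done. Otherwise, this covers all indices up to and including the first reset.

**The drift between resets.** Let $k$ be a reset such that all indices up to $k$ are good and $c_k\in\sigma_k\mathcal Z$. We show that there is a next reset $k'$ with the same properties. By homogeneity, assume $\sigma_k=1$.

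By (a), $p_+:=p_{k+1}\in[r_0/4,3r_1\Theta]$. During the next $O(1/h)$ steps we have $\sigma_j\le2$, the vector $\zeta_j$ moves by $O(1/h)$, and $c_j$ moves by $O(h^2)$. These indices are therefore good. By (a) and (b), the steps after $k$ are flat and each lowers $p$ by an amount of exact order $h$, until a reset $k'=k+O(1/h)$ occurs with $|p_{k'}|=O(h)$.

Choose $\bar c\in\mathcal Z_0$ with $|c_k-\bar c|\le h$. Put $t_i=t_i(\bar c)=O(\kappa)$ for $i<J$, and $t_J=\infty$. For a vertex $v\ne v_i$ of $\Phi$, the affine function $t\mapsto\langle\bar c+ta,v-v_i\rangle$ is non-negative on $[t_{i-1},t_i]$, and its slope is bounded away from zero. By (b), we thus have $y_j=v_i$ whenever $p_j$ lies in this interval, except possibly within $O(h)$ of its endpoints.

Also by (b), $h\tau_j=(1+O(h))(p_j-p_{j+1})/\alpha(y_j)$. Summing over $k<j<k'$, and using $v_J=0$ and (1), we obtain

$$h\sum_j\tau_jy_j=\sum_{i=1}^{J-1}(t_i-t_{i-1})\frac{v_i}{\alpha_i}+O(h)=-\Lambda c_k+O(h),\qquad h\sum_j\tau_j=\frac{p_+}\ell+O(\kappa).$$

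The steep step and the errors $e_j$ change $w$ by $O(1)$ in total. Since $\pi=-\Lambda c^\circ$ and $h=\kappa^2$,

$$h(w_{k'}-w_k)=-\Lambda\Big(c_k-\frac{\kappa p_+}\ell c^\circ\Big)+O(\kappa^2).$$

**Invariance.** Put $\mu=\varepsilon/h\le h^2$ and multiply the last identity by $\mu K$. This gives

$$c_{k'}=(1-\mu)Tc_k+\mu\Big(\frac{\kappa p_+}\ell c^\circ+O(\kappa^2)\Big),\qquad T=\frac{I-\mu K\Lambda}{1-\mu}.$$

In the eigenbasis, $T$ is diagonal, with first entry $1$ and all other entries in $[0,1]$. Hence $T\mathcal Z\subset\mathcal Z$. For small $\kappa$, the vector in the large parentheses belongs to $\mathcal Z_0$. By convexity, $c_{k'}\in\mathcal Z\subset\sigma_{k'}\mathcal Z$. Induction over the resets completes the proof. ∎

### A.2 Proof of Theorem 5

Put $\theta=\lambda\delta(1-\rho)/2\le1/8$, $\sigma=\theta/5$ and $\Theta=250/\theta^2$. The proof has four steps.

**Construction.** Let $P$ be a facet of $F$. Choose affine maps as follows.

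- The function $d$ is non-negative on $C$, vanishes there exactly on $F$, and has $\max_Cd=1$.
- The map $z:\mathbb R^N\to\mathbb R^{N-2}$ is injective on $\operatorname{aff}P$.
- The function $\hat q$ is non-negative on $C$, vanishes there exactly on $P$, and has $\max_C\hat q>\max_F\hat q$. The last property is obtained by adding a large multiple of $d$.

Proposition 4 for $z(P)$ and $\Theta$ provides $z^*$ and $\eta_0$. Put $D_z=\operatorname{diam}z(C)$ and $\Omega=\max\{3,\,440D_z/(\theta^2\eta_0)\}$. Let $q=s\hat q-1$, and use $(d,q,z)$ as coordinates, which is permitted because the algorithm is affinely invariant. Fix $s$ so large that

$$q\ge\Omega\text{ at all vertices of }C\text{ outside }P,\qquad\max_Cq\ge\max_Fq+4,\qquad x^*:=(0,0,z^*)\in\operatorname{ri}F.$$

Note that $q=-1$ on $P$. Define

$$f_0=d+\tfrac12q^2,\qquad f^\circ=f_0+\tfrac\nu2\langle H(z-z^*),z-z^*\rangle,\qquad\mathcal U=\{f:\|f-f^\circ\|_{\mathscr C^2(C)}<\nu^2\}.$$

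Here $H,\eta,M$ come from Proposition 4, for a number $R$ that is determined in the next step independently of $H$. The parameter $\nu>0$ is chosen last. We write $o(1)$ for terms that vanish as $\nu\to0$, uniformly in $f\in\mathcal U$, in $k$ and in the run of the algorithm.

The Hessian of $f^\circ$ on $F$ has an inverse of norm $O(1/\nu)$. By the contraction principle, $f|_F$ has a critical point $\bar x=(0,\bar q,\bar z)=x^*+O(\nu)$, at which its Hessian has the same inertia. Since $\partial_df=1+o(1)$, the point $\bar x$ is a non-degenerate saddle.

**Approach to the facet.** This step uses only $\|f-f_0\|_{\mathscr C^2}=o(1)$, so its constants do not depend on $H$. Write $x_k=(d_k,q_k,z_k)$. By hypothesis, $d_0\ge\beta'$ for a fixed $\beta'>0$. We have

$$\Delta_k\ge\langle\nabla f(x_k),x_k-x^*\rangle\ge d_k+q_k^2-o(1).\tag{3}$$

Condition (ALS) holds for all steps below a constant multiple of $\Delta_k$, and $\Delta_k$ is bounded. Efficiency and the Lipschitz continuity of $f$ therefore give a constant $b_1>0$ with

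$$f(x_k)-f(x_{k+1})\ge b_1\Delta_k^2,\qquad\gamma_k\ge b_1\Delta_k^2.\tag{4}$$

Let $\psi_k=d_k+\max\{0,-q_k-\frac12\}\le\frac32$. We claim that $\psi_{k+1}\ge b_2\psi_k$ for a constant $b_2\in(0,1)$. Recall that $y_k$ minimizes $d(y)+q_kq(y)$ over $C$ up to $o(1)$.

- If $q_k\le-\frac12$, then $y_k\notin F$, by comparison with a maximizer of $q$. By (3) and (4), $\gamma_k$ is bounded below, and hence so is $d_{k+1}$.
- If $q_k>-\frac12$ and $|q_{k+1}-q(y_k)|\ge\frac14$, then $1-\gamma_k$ is bounded below, and $d_{k+1}\ge(1-\gamma_k)\psi_k$.
- Let $q_k>-\frac12$ and $|q_{k+1}-q(y_k)|<\frac14$. If $y_k\notin P$, comparison with a vertex of $P$ gives $q_k\le o(1)$. Then $f(x_k)<2<f(x_{k+1})$, which is impossible. Hence $y_k\in P$ and $\psi_{k+1}\ge\frac14$.

This proves the claim.

Fix $\varrho>0$ so small that, at every point of $U=\{x\in C:f_0(x)\le\varrho\}$, the oracle returns vertices of $F$ and

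$$4d+2|q|\le\tfrac12\min\{\tilde\gamma,\theta/8\}.$$

While $f_0(x_k)>\varrho/2$, (3) and (4) give a fixed decrease per step. By descent, there is a fixed $k_1$ such that all iterates with $k\ge k_1$ lie in $U$. The claim and (3) exclude termination up to $k_1$ for small $\nu$, and they give $d_{k_1}=\psi_{k_1}\ge d_*:=b_2^{k_1}\beta'$.

Choose $k_2\ge k_1$ with $(1-\theta/2)^{k_2-k_1}/d_*\le1/\theta$. Put

$$d_{**}=2^{k_1-k_2}d_*,\qquad R=1+\frac{D_z}{\sigma d_{**}}.$$

This fixes $H,\eta,M$. Let $M'=\max\{\operatorname{diam}(C)/d_{**},\,1+11/\theta+M\sigma\}$.

**One step near the facet.** Suppose that $k\ge k_1$ and

$$d_k>0,\qquad\|x_k-\bar x\|\le M'd_k.\tag{5}$$

Set $Q_k=(q_k-\bar q)/d_k$, $Z_k=(z_k-\bar z)/d_k$ and $D=q_k-q(y_k)$. Then $D\in[\frac12,\frac32]$ if $y_k\in P$, and $D\le-2$ otherwise. The $(q,z)$-gradient of $f$ vanishes at $\bar x$, so

$$\nabla f(x_k)=\Big(1+o(1),\ d_k\big(Q_k+o(1)\big),\ \nu d_k\big(HZ_k+o(1)\big)\Big).\tag{6}$$

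Thus $\Delta_k=d_k(1+Q_kD+o(1))$. We also have $\Delta_k\ge\langle\nabla f(x_k),x_k-\bar x\rangle\ge(1-o(1))d_k>0$. Consequently $1+Q_kD\ge\frac12$, and

$$\Delta_k=(1+o(1))\gamma^\circ D^2,\qquad\text{where }\ \gamma^\circ:=\frac{d_k(1+Q_kD)}{D^2}\le\min\{\tilde\gamma,\theta/8\}.$$

The second derivative of $\gamma\mapsto f(x_k+\gamma(y_k-x_k))$ is $(1+o(1))D^2$ on $[0,1]$. Hence (ALS) holds for $\gamma\le(1-\rho)\gamma^\circ$, which gives $\gamma_k^A\ge\delta(1-\rho)\gamma^\circ$.

Write $\gamma_k=t\gamma^\circ$. Dividing the efficiency inequality by $\gamma^\circ\Delta_k$ yields $t-(1+o(1))t^2/2\ge2\theta$. Therefore

$$\theta\le t\le2-\theta,\qquad\gamma_k\le\theta/4.$$

Now $d_{k+1}=(1-\gamma_k)d_k$ and $(1-\gamma_k)Q_{k+1}=(1-t)Q_k-t/D$. It follows that

$$|Q_{k+1}|\le(1-\theta/2)|Q_k|+5.\tag{7}$$

With $\tau_k=\gamma_k/d_{k+1}$, the update reads

$$(Q_{k+1},Z_{k+1})=(Q_k,Z_k)+\tau_k\big(q(y_k)-\bar q,\ z(y_k)-\bar z\big),\qquad\tau_k=\frac{t(1+Q_kD)}{(1-\gamma_k)D^2}.\tag{8}$$

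If $y_k\in P$ and $|Q_k|\le11/\theta$, this shows that $\sigma\le\tau_k\le50/\theta=\Theta\sigma$.

**Convergence to the saddle.** We prove (5) for all $k\ge k_1$ by induction. For $k\le k_2$, it follows from $d_k\ge d_{**}$.

Let $k>k_2$, and assume (5) at the earlier indices. Since $|Q_{k_1}|\le1/d_*$, inequality (7) and the choice of $k_2$ give $|Q_j|\le11/\theta$ for $k_2\le j\le k$.

Consider a run of consecutive steps in this range with $y_j\notin P$. By (8), each raises $Q$ by at least $\tau_j\Omega/2$. Their $\tau_j$ therefore sum to at most $44/(\theta\Omega)$. By the choice of $\Omega$, the whole run moves $Z$ by at most $\eta_0\sigma/2$.

List the vectors $Z_j$ with $k_2\le j<k$ and $y_j\in P$, followed by $Z_k$. This finite sequence satisfies the hypotheses of Proposition 4 with the constant scale $\sigma$:

- Its first element has norm at most $D_z/d_{**}+\sigma=R\sigma$.
- The steps lie in $[\sigma,\Theta\sigma]$.
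- The vertex $z(y_j)$ minimizes $\langle g_j,\cdot\rangle$ over $z(P)$, where $g_j=\nabla_zf(x_j)/(\nu d_j)=HZ_j+o(1)$ by (6).
- The error $e_j$ is $z^*-\bar z$ plus the displacement of the following run divided by $\tau_j$. Its norm is at most $\eta_0$ for small $\nu$.

Hence $\|Z_k\|\le M\sigma$, which proves (5).

Finally, $\gamma_k\ge\theta\gamma^\circ\ge b_3d_k$ for a constant $b_3>0$. Thus $1/d_{k+1}\ge1/d_k+b_3$, and (5) gives $\|x_k-\bar x\|=O(1/k)$. ∎

### A.3 Proof of Theorem 7

Apply Proposition 4 with $P=C$, $\Theta=1$ and $R=1+(1+2/\eta_0)\operatorname{diam}C$. Every $f$ sufficiently close to $\frac12\langle H(x-z^*),x-z^*\rangle$ has a non-degenerate saddle $\bar x\in\operatorname{int}C$ with $\|\bar x-z^*\|\le\eta_0$, and satisfies $\|\nabla f(x)-H(x-\bar x)\|\le\eta\|x-\bar x\|$ on $C$.

Let $k_0$ be the first index with $\gamma_{k_0}\le\eta_0/2$. Then $1/\gamma_{k_0}\le1+2/\eta_0$. For $k\ge k_0$, put

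$$\Pi_k=\prod_{j=k_0}^{k-1}(1-\gamma_j),\qquad\zeta_k=\frac{x_k-\bar x}{\Pi_k},\qquad g_k=\frac{\nabla f(x_k)}{\Pi_k},\qquad\sigma_k=\tau_k=\frac{\gamma_k}{\Pi_{k+1}}.$$

Then $\zeta_{k+1}=\zeta_k+\tau_k(y_k-\bar x)$ and $\|\zeta_{k_0}\|\le R\sigma_{k_0}$. The assumptions on the steps give

$$\frac{\sigma_{k+1}}{\sigma_k}=\frac{\gamma_{k+1}}{\gamma_k(1-\gamma_{k+1})}\in[1,1+\eta_0].$$

Proposition 4 yields $\|x_k-\bar x\|\le M\Pi_k\sigma_k\le2M\gamma_k$. ∎

### A.4 Proof of Proposition 8

Let $H=\nabla^2f$ and $E(\zeta)=\langle H\zeta,\zeta\rangle$. For a solution $x$, put $\zeta(s)=s\,(x(\log s)-\bar x)$, $s\ge1$. Then $\zeta'=y-\bar x$ almost everywhere, where $y$ minimizes $\langle H\zeta,\cdot\rangle$ over $C$. Since $\bar x$ is interior, there are $b,b'>0$ with

$$E(\zeta)'\le-b\|\zeta\|\le-b'\sqrt{|E(\zeta)|},$$

an inequality of the type used in [18]. If $E(\zeta)$ ever becomes negative, then $\|\zeta\|$ grows linearly and $x\not\to\bar x$. So along a solution that converges to $\bar x$, the value $E(\zeta)$ reaches zero in finite time and stays there. From then on, $\zeta=0$.

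For two solutions, optimality of $y$ and $\tilde y$ gives $E(\zeta-\tilde\zeta)'=2\langle H\zeta-H\tilde\zeta,y-\tilde y\rangle\le0$. If both converge to $\bar x$, it follows that $E(x(0)-\tilde x(0))\ge0$. Differences of such initial points thus avoid a non-empty open double cone. These points therefore lie in a Lipschitz hypersurface. ∎

### A.5 Proof of Theorem 10

**Critical value functions.** By [14], $\partial f(x)=\partial f_x(x)$. Hence $v\in\partial f(x)$ implies

$$f(y)\ge f(x)+\langle v,y-x\rangle-\tfrac L2\|y-x\|^2\quad\text{for all }y.\tag{9}$$

In particular, $\partial f$ coincides with the limiting subdifferential. Put $\varphi_i(c)=f^c(X_i(c))$. Applying (9) at $X_i(c)$ and at $X_i(c')$ gives

$$\varphi_i(c')-\varphi_i(c)=\langle c'-c,X_i(c)\rangle+O(\|c'-c\|^2).$$

So $\nabla\varphi_i=X_i$, and $\varphi_i$ is of class $\mathscr C^2$.

**Genericity.** Let $f$ be semi-algebraic. By [7, Theorem 3.7 and the proof of Corollary 4.8], near almost every point the map $(\partial f)^{-1}$ consists of finitely many analytic branches with pairwise distinct values. For two such branches, $\varphi_i-\varphi_j$ has the non-vanishing gradient $X_i-X_j$, so its zero set is null. This proves the last assertion of the theorem.

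**Outputs of the inner runs.** By convexity of the model, (ALS) holds whenever $\gamma\le2(1-\rho)\Delta_k/(L\operatorname{diam}(C)^2)$. Each step with $\Delta_k>s^3$ thus gives a fixed decrease, and every run is finite.

Let $x$ be the output of a run with tilt $\|c\|\le s$, and let $\hat x$ minimize $f^c+L\|\cdot-x\|^2$. Then

$$f^c(x)-s^3-\tfrac L2\|\hat x-x\|^2\le f^c(\hat x)\le f^c(x)-L\|\hat x-x\|^2.$$

Hence $\|\hat x-x\|=O(s^{3/2})$ and $f^c(x)-f^c(\hat x)=O(s^3)$. Moreover, $\hat x$ is stationary for the tilt $c'=c+2L(\hat x-x)$. For small $s$, we therefore have $\hat x=X_i(c')$ for some $i$, and $f^c(\hat x)=\varphi_i(c')+\langle c-c',\nabla\varphi_i(c')\rangle$. It follows that

$$x=X_i(c)+O(s^{3/2}),\qquad f^c(x)=\varphi_i(c)+O(s^3).\tag{10}$$

**Convergence.** The values $f(x^j)$ are non-increasing, so they converge. Each output of round $j$ has an $f$-value between $f(x^{j+1})$ and $f(x^j)+s_j\operatorname{diam}C$. Since the critical values are distinct, (10) shows that all outputs of all late rounds belong to a single branch $X=\nabla\varphi$. Hence $x^j\to X(0)$ and $B\to A:=\nabla^2\varphi(0)$.

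The last run of a round is a descent method for $f^{su}$ started at $w$. By (10),

$$\varphi(su)+O(s^3)=f^{su}(w_0)\le f^{su}(w)=\varphi(0)+s\langle u,X(0)\rangle+O(s^{5/2}).$$

Taylor expansion gives $\langle Au,u\rangle\le o(1)$. By the choice of $u$, we conclude that $A\preceq0$.

**Local minimality.** Since $A-I/L$ is invertible, every $y$ near $X(0)$ has the form $y=X(c)-c/L$ with small $c$. By (9),

$$f(y)\ge\varphi(c)-\langle c,\nabla\varphi(c)\rangle+\frac{\|c\|^2}{2L}=f(X(0))-\frac12\langle Ac,c\rangle+\frac{\|c\|^2}{2L}+o(\|c\|^2).$$

Thus $X(0)$ is a strict local minimizer. ∎
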